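## ON THE EXACT NUMBER OF PARAMETERS IN THE MAX FORMULA FOR NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sublinear function on $\mathbb R^n$ is a pointwise maximum of linear functions, which have $n$ parameters. Kasimbeyli and Mammadov showed that weak subgradients, which have $n+1$ parameters, represent every continuous positively homogeneous function, but only as a supremum. We determine how many parameters are needed to recover the maximum. Let $n\ge2$, and let the supporting functions belong to one fixed linear space of positively homogeneous functions. For the class of all Lipschitz positively homogeneous functions, the least dimension of this space is $2n+1$. For the class of Hölder smoothness $\beta\in(0,2)$ on the unit sphere it is $\lfloor (n-1)\kappa(\beta)\rfloor+3$, where $\kappa(\beta)$ equals $2/\beta$ on $(0,1]$, equals $2$ on $[1,4/3]$, and equals $4/\beta-1$ on $[4/3,2)$. The optimal spaces can be chosen to consist of continuous functions. With any smaller space, in almost every direction some function of the class is not supported. As applications we obtain a max formula for radial epiderivatives of Lipschitz functions and a sharp superposition theorem with a convex outer function.

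**Key words.** weak subdifferential, max formula, directional derivative, radial epiderivative, abstract convexity, supremal generator

**AMS subject classifications.** 49J52, 90C26, 26B25, 26B40

**1. Introduction.** The max formula says that, in every direction, the directional derivative of a finite convex function on $\mathbb R^n$ is the largest value taken by its subgradients [4, Theorem 3.1.8]. Two features make it useful. The supporting functions form a fixed linear space of finite dimension, and the maximum is attained.

Azimov and Gasimov [2] introduced weak subgradients, for which the supporting functions are $\langle x^*,x\rangle-c\|x\|$ with $c\ge0$. Kasimbeyli and Mammadov [8, Theorem 4.3] proved that, with the Euclidean norm, every continuous positively homogeneous $f:\mathbb R^n\to\mathbb R$ satisfies

$$f(h)=\sup\{\langle x^*,h\rangle-c\|h\| : (x^*,c)\in\partial^wf(0)\}.\tag{1.1}$$

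They deduced representations of directional derivatives and of the radial epiderivatives of [7]. They also stressed that a class of nonconvex functions is thereby described with $n+1$ parameters, where convex functions need $n$. Extensions to reflexive spaces are given in [5].

Formula (1.1) keeps the first feature of the max formula and loses the second. The supremum is not attained even for $f(x)=-|x_1|$ on $\mathbb R^2$ and $h=(0,1)$. The aim of this paper is to find the exact cost of keeping both.

Let $n\ge2$ and $0<\beta\le2$. Denote by $\nu_n(\beta)$ the least dimension of a linear space of positively homogeneous functions that gives an attained max formula for every positively homogeneous function of Hölder smoothness $\beta$ on the unit sphere. Here $\beta=1$ means Lipschitz and $\beta=2$ means $C^{1,1}$. We prove that $\nu_n(2)=n+1$ and that, for $\beta<2$,

$$\nu_n(\beta)=\lfloor (n-1)\kappa(\beta)\rfloor+3,\qquad 
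\kappa(\beta)=\begin{cases}2/\beta, & 0<\beta\le1,\\ 2, & 1\le\beta\le 4/3,\\ 4/\beta-1, & 4/3\le\beta<2.\end{cases}\tag{1.2}$$

Thus weak subgradients are optimal for the class $C^{1,1}$, and no linear family with $n+1$ parameters serves any larger Hölder class. Lipschitz functions need exactly $2n+1$ parameters. Additional smoothness saves nothing until the Hölder exponent of the gradient exceeds $1/3$.

The corresponding question for suprema belongs to the theory of supremal generators of Kutateladze and Rubinov [10, 15], where the answer depends only on the topology of the domain. Exact support of Lipschitz functions by cones with a moving vertex is standard in abstract convexity [14, 15], but the vertex enters nonlinearly. To our knowledge, the least number of linear parameters for exact support has not been determined before.

The finiteness of $\nu_n(\beta)$ for $\beta<2$ can be read off from Assouad's embedding theorem [1]. Indeed, if $\|\gamma(x)-\gamma(h)\|^2$ is comparable to $\|x-h\|^\beta$ for a map $\gamma$ into a Euclidean space, then these functions of $x$ span a finite-dimensional space. The dimension and distortion of such embeddings are studied in [12, 13]. For $\beta\le4/3$ our upper bound needs only a one-sided embedding. We obtain it by a folding argument in the tradition of Whitney's example [17] and of [1], and we claim no novelty for that device.

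The main new steps are the construction for $\beta>4/3$ and the matching lower bound. A map $\gamma$ as above needs at least $2(n-1)/\beta$ coordinates. Our construction uses sawtooth series of Takagi's type [16] instead, and one such series is enough when $\beta$ is close to $2$. The lower bound combines Minty's parametrization of monotone sets [11] with a packing argument. Its endpoint uses a density argument of the kind found in sharp forms of Sard's theorem [3].

Section 2 formulates the problem. The supporting surfaces are constructed in section 3. Section 4 contains the lower bound, the proof of (1.2), and the applications. Concluding remarks are made in section 5.

**2. Weak subdifferentials and the max formula.** Throughout, $n\ge2$ and $m=n-1$. We write $\|\cdot\|$ for the Euclidean norm, $S^m$ for the unit sphere of $\mathbb R^{m+1}$, and $\operatorname{vol}$ for Lebesgue outer measure. The letter $C$ denotes positive constants that may change from line to line and do not depend on the variable points.

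**DEFINITION 2.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^d$ be positively homogeneous. The $\Phi$-subdifferential of $F:\mathbb R^n\to\mathbb R$ at $\bar x$ is*

$$\partial^\Phi F(\bar x)=\{p\in\mathbb R^d : F(x)-F(\bar x)\ge\langle p,\Phi(x-\bar x)\rangle\ \text{ for all }x\in\mathbb R^n\}.\tag{2.1}$$

*Remark 2.2.* This is an instance of the abstract subdifferential of [14, 15]. The choice $\Phi(x)=x$ gives the classical subdifferential. The choice $\Phi(x)=(x,-\|x\|)$, with the last parameter nonnegative, gives the weak subdifferential $\partial^wF(\bar x)$. Because $p$ enters linearly, the set (2.1) is closed and convex, and $\partial^\Phi F(\bar x)+\partial^\Phi G(\bar x)\subset\partial^\Phi(F+G)(\bar x)$. This is our reason for counting linear parameters.

**DEFINITION 2.3.** *A map $\Phi:Q\to\mathbb R^d$ on a set $Q$ supports $f:Q\to\mathbb R$ at $h\in Q$ if, for some $p\in\mathbb R^d$, the inequality $\langle p,\Phi(x)\rangle\le f(x)$ holds on $Q$ with equality at $x=h$.*

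For positively homogeneous $\Phi$ and $f$ on $\mathbb R^n$, this is the max formula

$$f(h)=\max\{\langle p,\Phi(h)\rangle : p\in\partial^\Phi f(0)\}.\tag{2.2}$$

**DEFINITION 2.4.** *For $0<\beta\le1$, let $\mathcal F_\beta$ be the class of positively homogeneous functions $f:\mathbb R^n\to\mathbb R$ that are $\beta$-Hölder on $S^m$. For $1<\beta\le2$, let $\mathcal F_\beta$ consist of the positively homogeneous functions that are differentiable away from zero and whose gradient is $(\beta-1)$-Hölder on $S^m$. The number $\nu_n(\beta)$ is the least $d$ for which some positively homogeneous $\Phi:\mathbb R^n\to\mathbb R^d$ satisfies (2.2) for all $f\in\mathcal F_\beta$ and all $h\in\mathbb R^n$.*

*Example 2.5.* For $h\ne0$, the function

$$f_h(x)=-\operatorname{dist}(x,\mathbb Rh)^\beta\,\|x\|^{1-\beta},\qquad f_h(0)=0,\tag{2.3}$$

belongs to $\mathcal F_\beta$. For $\beta=1$ it is superlinear and has a kink at $h$, so no function differentiable at $h$ touches it there from below. Hence a map $\Phi$ that serves the class $\mathcal F_1$ cannot be differentiable at any nonzero point.

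The next lemma reduces upper bounds to the construction of functions with prescribed growth around their zero.

**LEMMA 2.6.** *Let $\Phi:\mathbb R^n\to\mathbb R^d$ be positively homogeneous, let $H$ be the span of its components, and let $\Sigma$ be the unit sphere of a norm on $\mathbb R^n$. Suppose that for every $h\in\Sigma$ there is $g_h\in H$ with*

$$g_h(h)=0,\qquad \|x-h\|^\beta\le Cg_h(x)\quad\text{for all }x\in\Sigma.\tag{2.4}$$

*If $\beta\le1$, assume that $\Sigma=S^m$ and $\|\cdot\|\in H$. If $\beta>1$, assume that $H$ contains the linear functions. Then (2.2) holds for all $f\in\mathcal F_\beta$ and all $h$.*

*Proof.* By homogeneity we may work on $\Sigma$. If $\beta\le1$, then $f(h)\|x\|-Kg_h(x)$ is a minorant of $f$ for large $K$, and it equals $f(h)$ at $h$.

If $\beta>1$, Taylor's formula and the identity $\langle\nabla f(h),h\rangle=f(h)$ give
$$|f(x)-\langle\nabla f(h),x\rangle|\le C\|x-h\|^\beta$$
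for nearby $x,h\in\Sigma$. By boundedness this holds for all $x,h\in\Sigma$. So $\langle\nabla f(h),x\rangle-Kg_h(x)$ is the required minorant. $\square$

**3. Supporting surfaces.** We give two constructions of functions satisfying (2.4). The first rests on maps that strongly expand small distances.

**LEMMA 3.1.** *Let $m\ge1$ and $m/(m+1)<\alpha<1$. There is a continuous $\gamma:\mathbb R^m\to\mathbb R^m\times[0,1]$ such that $\gamma(x)-(x,0)$ is bounded and*

$$\max\{\|x-y\|^\alpha,\|x-y\|\}\le C\|\gamma(x)-\gamma(y)\|\quad\text{for all }x,y\in\mathbb R^m.\tag{3.1}$$

*Proof.* We use the maximum norm $|\cdot|_\infty$. Choose $\lambda>4$ so large that $\Lambda=(2\lambda)^m\lambda/4$ satisfies $(8\lambda)^m\le\Lambda^\alpha$. This is possible because $\alpha(m+1)>m$.

Let $\chi$ be the primitive, vanishing at zero, of the indicator function of $[-2,2]+2\lambda\mathbb Z$. It is nondecreasing and $1$-Lipschitz, and $|\chi(t)-2t/\lambda|\le4$. For $(t,w)\in\mathbb R\times[0,1]$ put

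$$\eta=w+\operatorname{dist}(t,2\lambda\mathbb Z),\qquad \xi=\chi(t-\eta)+\chi(t+\eta).$$

The map $(t,w)\mapsto(\xi,\eta)$ is $6$-Lipschitz. It satisfies $0\le\eta\le2\lambda$ and $|\xi-4t/\lambda|\le8$.

One of the numbers $t\pm\eta$ lies within distance $1$ of $2\lambda\mathbb Z$. Therefore moving $t$ to $t'$ with $\eta$ fixed changes $\xi$ by at least $\min\{|t-t'|,1\}$. For any two points of the strip we obtain

$$\min\{|t-t'|,1\}\le|\xi-\xi'|+2|\eta-\eta'|,\qquad |w-w'|\le|\eta-\eta'|+\min\{|t-t'|,1\}.$$

Define $\Theta_i$ on $\mathbb R^m\times[0,1]$ by applying this map to the pair $(x_i,w)$ and then dividing all $m+1$ coordinates by $2\lambda$. Then $\Theta_i$ maps $\mathbb R^m\times[0,1]$ into itself, is $(3/\lambda)$-Lipschitz, and satisfies

$$|\Theta_iP-\Theta_iP'|_\infty\ge(8\lambda)^{-1}\min\{|P-P'|_\infty,1\}.\tag{3.2}$$

For $\Theta=\Theta_1\circ\dots\circ\Theta_m$, the difference $\Theta(x,w)-(x/\Lambda,0)$ is bounded.

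The continuous maps $\gamma:\mathbb R^m\to\mathbb R^m\times[0,1]$ with $\gamma(x)-(x,0)$ bounded form a complete space under the uniform distance. The operator $\gamma\mapsto\Theta(\gamma(\Lambda\,\cdot))$ is a contraction of this space. Let $\gamma$ be its fixed point, and let $K\ge1$ bound $|\gamma(x)-(x,0)|_\infty$.

If $|x-y|_\infty\ge4K$, then $|\gamma(x)-\gamma(y)|_\infty\ge|x-y|_\infty/2\ge1$. If $0<|x-y|_\infty<4K$, take the least $k$ with $\Lambda^k|x-y|_\infty\ge4K$. Since $\gamma(x)=\Theta^k(\gamma(\Lambda^kx))$, repeated use of (3.2) gives

$$|\gamma(x)-\gamma(y)|_\infty\ge(8\lambda)^{-mk}\ge\Lambda^{-\alpha k}\ge\Big(\frac{|x-y|_\infty}{4K\Lambda}\Big)^\alpha .$$

The two estimates prove (3.1). $\square$

**LEMMA 3.2.** *Let $N>m\ge1$ be integers, and let $\alpha>m/N$. There is a continuous $T:S^m\to S^N$ with $\|x-y\|^\alpha\le C\|Tx-Ty\|$ for all $x,y\in S^m$.*

*Proof.* Exponents multiply under composition, and on a bounded set the inequality remains valid when $\alpha$ increases. Since $\prod_{j=m}^{N-1}j/(j+1)=m/N$, it suffices to treat $N=m+1$ and $\alpha<1$. Then $\varepsilon=2\alpha-1$ lies in $(0,1)$.

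In any dimension, let $\iota$ denote the inverse stereographic projection. With $X=(1+\|x\|^2)^{1/2}$ and $Y=(1+\|y\|^2)^{1/2}$, it satisfies $\|\iota x-\iota y\|=2\|x-y\|/(XY)$.

Take $\gamma$ from Lemma 3.1, and put $z(x)=\gamma(x)+(0,1)$. Then $\|z(x)\|\ge1$, and $\|z(x)\|$ is comparable to $X$. Let $\rho(z)=\|z\|^{\varepsilon-1}z$. The mean value theorem for $\rho^{-1}$ gives

$$\|z-z'\|\le\varepsilon^{-1}\max\{\|z\|,\|z'\|\}^{1-\varepsilon}\|\rho(z)-\rho(z')\|.$$

Define $T(\iota x)=\iota(\rho(z(x)))$. This map extends continuously by sending the pole to the pole.

Suppose that $X\le Y$. Since $Y/X\le1+\|x-y\|$, inequality (3.1) yields $\|x-y\|^\alpha(Y/X)^{1-\alpha}\le C\|z(x)-z(y)\|$. Consequently

$$\|T\iota x-T\iota y\|\ge\frac{\|z(x)-z(y)\|}{CX^\varepsilon Y}\ge\frac{\|x-y\|^\alpha}{C(XY)^\alpha}\ge\frac{\|\iota x-\iota y\|^\alpha}{C}.$$

By continuity the inequality also holds at the pole. $\square$

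The second construction keeps the linear functions and adds a small number of sawtooth series. Near a given point, the coarse terms of such a series are affine and can be removed by linear functions. This allows one series to carry information about several coordinates.

**THEOREM 3.3.** *Let $1<\beta<2$, and let $q$ be an integer with $q>2m(2-\beta)/\beta$. Put $Q=[0,1]^m$. There are continuous maps $w:Q\to\mathbb R^q$ and $\varphi:Q\to\mathbb R$, and bounded families $p_h\in\mathbb R^m$ and $r_h\in\mathbb R^q$ indexed by $h\in Q$, such that*

$$G(x,h):=\varphi(x)-\varphi(h)-\langle p_h,x-h\rangle-\langle r_h,w(x)-w(h)\rangle\ge C^{-1}\|x-h\|^\beta\tag{3.3}$$

*for all $x,h\in Q$.*

*Proof.* In part A we define the functions and bound $G$ from below by a sum of one-dimensional terms. Part B estimates a single term, and part C sums the estimates.

A. For $b>1$ put $a=b^{-\beta/2}$, $\Lambda=b^m$, and $\theta=16a^q$. By hypothesis $m(2-\beta)<q\beta/2$. Hence we can fix $b$ so large that

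$$\Lambda^{\beta-1}\ge96,\qquad \theta\Lambda^{2-\beta}\le1/3072.\tag{3.4}$$

In particular $\theta\le1/32$ and $a^q\le1/2$. Note also that $a^2b<1$.

Let $s(t)=\operatorname{dist}(t,2\mathbb Z)$ and $u(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. For $k\ge1$, let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. Write $t_k=b^kx_{i(k)}$ and $\tau_k=b^kh_{i(k)}$, and define

$$R_k(x)=\sum_{l\ge0}a^{k+lq}s(t_{k+lq}),\qquad w=(R_1,\dots,R_q),$$

$$\varphi(x)=16\Lambda\|x\|^2+\sum_{k\ge1}R_k(x)^2+\theta\sum_{k\ge1}a^{2k}u(t_k).$$

The series converge uniformly, and $0\le R_k\le2a^k$. Set

$$r_{h,j}=2\sum_{l\ge0}R_{j+lq}(h)\quad(1\le j\le q),\qquad \mu_k=2\sum_{l\ge1}R_{k+lq}(h)\in[0,8a^{k+q}].$$

Each $R_k$ is a component of $w$ minus finitely many of its initial terms. Collecting these terms gives

$$2\sum_kR_k(h)\big(R_k(x)-R_k(h)\big)=\langle r_h,w(x)-w(h)\rangle-\sum_k\mu_ka^k\big(s(t_k)-s(\tau_k)\big).\tag{3.5}$$

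Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, and let primes denote right derivatives. Put

$$p_h=32\Lambda h+\sum_k b^k\big(\theta a^{2k}u'(\tau_k)-\mu_ka^ks'(\tau_k)\big)\mathbf e_{i(k)}.$$

This family is bounded because $a^2b<1$. With the notation $g[t,\tau]=g(t)-g(\tau)-g'(\tau)(t-\tau)$, identity (3.5) gives

$$G(x,h)=16\Lambda\|x-h\|^2+\sum_k\big(R_k(x)-R_k(h)\big)^2-\sum_k\mu_ka^ks[t_k,\tau_k]+\theta\sum_ka^{2k}u[t_k,\tau_k].$$

Since $R_k-R_{k+q}=a^ks(t_k)$, the first sum is at least $\frac14\sum_ka^{2k}(s(t_k)-s(\tau_k))^2$.

Let $e(t,\tau)$ be the distance from $t$ to the interval $[\lfloor\tau\rfloor,\lfloor\tau\rfloor+1]$. The function $s[\cdot,\tau]$ is $2$-Lipschitz and vanishes on this interval, so $|s[t,\tau]|\le2e(t,\tau)$. Therefore

$$G(x,h)\ge16\Lambda\|x-h\|^2+\sum_ka^{2k}J(t_k,\tau_k),\tag{3.6}$$

where

$$J(t,\tau)=\tfrac14\big(s(t)-s(\tau)\big)^2-\theta e(t,\tau)+\theta u[t,\tau].$$

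B. Write $\Delta=|t-\tau|$ and $e=e(t,\tau)$, so that $e\le\Delta$. Since $u$ is $1$-Lipschitz,

$$J(t,\tau)\ge-3\theta\Delta\quad\text{for all }t,\tau.\tag{3.7}$$

The function $u(t)+t^2$ is convex and piecewise linear, and its slope jumps by $2$ at each integer. Hence $u[t,\tau]\ge2e-\Delta^2$, which gives

$$J(t,\tau)\ge\tfrac14\big(s(t)-s(\tau)\big)^2+\theta e-\theta\Delta^2.$$

Moreover $|s(t)-s(\tau)|\ge\Delta-2e$. So either $e\ge\Delta/4$ or $|s(t)-s(\tau)|\ge\Delta/2$. Using $\theta\le1/32$, we obtain

$$J(t,\tau)\ge\Delta\min\{\Delta/32,\ \theta/8\}\quad\text{whenever }\Delta\le1/8.\tag{3.8}$$

C. Fix a coordinate $i$ with $\xi=|x_i-h_i|>0$. Consider the indices $k$ with $i(k)=i$. For them $\Delta_k=|t_k-\tau_k|=b^k\xi$, and these numbers form a geometric sequence with ratio $\Lambda$. Put $\omega=6\theta\Lambda^{1-\beta}$.

Suppose first that $\Delta_k\le1/8$ for some such $k$, and take the largest one. Then $\Delta_k>1/(8\Lambda)$. By (3.8) and (3.4), the term with index $k$ in (3.6) is at least $2\omega a^{2k}\Delta_k$. The earlier terms for this coordinate are nonnegative. By (3.7), the later ones add up to at least

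$$-3\theta a^{2k}\Delta_k\sum_{l\ge1}\Lambda^{(1-\beta)l}\ge-\omega a^{2k}\Delta_k.$$

So this coordinate contributes at least $\omega a^{2k}\Delta_k=\omega\xi^\beta\Delta_k^{1-\beta}\ge\omega\xi^\beta$ to (3.6).

If there is no such $k$, then $\xi>1/(8\Lambda)$. By (3.7), the contribution of the coordinate is at least $16\Lambda\xi^2-6\theta\xi\ge\xi\ge\omega\xi^\beta$. Summing over the coordinates proves (3.3). $\square$

**COROLLARY 3.4.** *Let $\beta$ and $q$ be as in Theorem 3.3. There are continuous positively homogeneous maps $W:\mathbb R^n\to\mathbb R^q$ and $U:\mathbb R^n\to\mathbb R$ such that $\Phi(x)=(x,W(x),-U(x))$ satisfies (2.2) for all $f\in\mathcal F_\beta$ and all $h$.*

*Proof.* Let $\Sigma=\{x:\sum_{i=1}^n|x_i|=1\}$. For $x\in\Sigma$ put $y(x)=(|x_1|,\dots,|x_m|)\in Q$ and $W(x)=w(y(x))$. On $\Sigma$, an affine function of $y(x)$ is a linear combination of $|x_1|,\dots,|x_n|$. Hence, for $x,h\in\Sigma$,

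$$G(y(x),y(h))=\varphi(y(x))-\langle r_{y(h)},W(x)\rangle-\sum_{i=1}^nv_i|x_i|,$$

where the $v_i$ depend only on $h$ and are uniformly bounded. Choose $M$ with $|v_i|\le M-1$ for all $h$ and $i$. Put $U(x)=\varphi(y(x))+M$ on $\Sigma$, and extend $W$ and $U$ homogeneously.

Given $h\in\Sigma$, choose signs $\varepsilon_i=\pm1$ with $\varepsilon_ih_i=|h_i|$, and let

$$g_h(x)=U(x)-\langle r_{y(h)},W(x)\rangle-\sum_{i=1}^n(M+v_i)\varepsilon_ix_i.$$

On $\Sigma$ we have $g_h(x)=G(y(x),y(h))+\sum_i(M+v_i)(|x_i|-\varepsilon_ix_i)$. Thus $g_h(h)=0$ and

$$g_h(x)\ge C^{-1}\|y(x)-y(h)\|^\beta+A,\qquad A=\sum_i(|x_i|-\varepsilon_ix_i)\in[0,2].$$

Also $\|x-h\|\le A+2\sqrt m\,\|y(x)-y(h)\|$ and $A^\beta\le2A$. So (2.4) holds, and Lemma 2.6 applies. $\square$

**4. Main results.** We now show that the constructions of section 3 have the least possible number of parameters. The following lemma is needed for the exponents at which $m\kappa(\beta)$ is an integer.

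Fix $\tau\ge2$. For $P=(u,z)\in\mathbb R^m\times\mathbb R^N$ put

$$[P]=\max\{\|u\|^\tau,\|z\|^2\},\qquad B(t)=\{P:[P]<t\}.$$

The sets $B(t)$ are open, convex, and symmetric.

**LEMMA 4.1.** *Let $0<\sigma<2$ and $Z\subset\mathbb R^m\times\mathbb R^N$. Suppose that $\pi:Z\to\mathbb R^m$ satisfies $\|\pi(P')-\pi(P)\|\le C[P'-P]^{1/\sigma}$ on $Z$. Then, for every $P\in Z$ outside a Lebesgue null set,*

$$\|\pi(P')-\pi(P)\|=o\big([P'-P]^{1/\sigma}\big)\quad\text{as }P'\to P,\ P'\in Z.$$

*Proof.* The sets $P+B(t)$ are the balls of the metric $[P-P']^{1/\tau}$, for which Lebesgue measure is doubling. By the Lebesgue differentiation theorem for doubling measures [6, Chapter 1], almost every point of $\operatorname{cl}Z$ is a density point of $\operatorname{cl}Z$ with respect to these balls.

Let $P\in Z$ be such a point, and fix an integer $k\ge2$. Let $P'\in Z$ and $t=[P'-P]>0$. Each of the sets
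$$P+\tfrac jk(P'-P)+B(t/k^2),\qquad 0<j<k,$$
lies in $P+B(2^\tau t)$ and fills a fraction of it that does not depend on $t$. For small $t$, each of them therefore meets $\operatorname{cl}Z$. Being open, it contains a point $P_j\in Z$.

Put $P_0=P$ and $P_k=P'$. Then $[P_{j+1}-P_j]\le3^\tau t/k^2$, and so

$$\|\pi(P')-\pi(P)\|\le Ck^{1-2/\sigma}t^{1/\sigma}$$

with $C$ independent of $k$. Since $k$ is arbitrary and $\sigma<2$, the assertion follows. $\square$

No continuity or measurability of $\Phi$ is assumed in the next theorem.

**THEOREM 4.2.** *Let $0<\beta\le2$, let $Q\subset\mathbb R^m$ be a cube, and let $\Phi:Q\to\mathbb R^d$ be any map. Let $E$ be the set of points $h\in Q$ at which $\Phi$ supports the function $-\|x-h\|^\beta$ and, if $1<\beta<2$, also each of the functions $\pm(x_i-h_i)$. Suppose that $\beta<2$ and $d\le m\kappa(\beta)+2$, or that $\beta=2$ and $d\le m+1$. Then $\operatorname{vol}E=0$.*

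*Proof.* The argument has three parts. In part A we remove two parameters by normalization and obtain a monotone set in dimension $N=d-2$. In part B we attach to each $h$ a flat disc in $\mathbb R^m\times\mathbb R^N$, in such a way that two discs can be close only if their base points are close. In part C we cover $E$ by sets whose volumes are controlled by those of disjoint tubes around the discs.

A. We may assume that $E$ has at least two points. For $h\in E$, let $g_0$ be a linear combination of the components of $\Phi$ that touches $-\|x-h\|^\beta$ from below at $h$. If $1<\beta<2$, let $g_i^\pm$ do the same for $\pm(x_i-h_i)$, and note that

$$0\le x_i-h_i-g_i^+(x)\le-g_i^+(x)-g_i^-(x).$$

Write $-g_0-\sum_i(g_i^++g_i^-)=\langle p_h,\Phi\rangle$, omitting the sum for the other values of $\beta$. Then

$$\langle p_h,\Phi(h)\rangle=0,\qquad \langle p_h,\Phi(x)\rangle\ge\|x-h\|^\beta\quad(x\in Q).\tag{4.1}$$

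If $1<\beta<2$, the coefficients of the $g_i^+$ form an $m\times d$ matrix $M_h$ with

$$M_h\Phi(h)=0,\qquad \|x-h-M_h\Phi(x)\|\le\langle p_h,\Phi(x)\rangle\quad(x\in Q).\tag{4.2}$$

For the other values of $\beta$ put $M_h=0$.

By (4.1), applied to two points of $E$, the vectors $\Phi(h)$ and $p_h$ are nonzero and orthogonal. From a fixed countable dense set of orthonormal pairs in $\mathbb R^d$, choose a pair $(e,e')$ with

$$\lambda_h=\langle\Phi(h),e\rangle>0,\qquad \mu_h=\langle p_h,e'\rangle>0.$$

It suffices to treat the points of $E$ that share one such pair. Identify $\{e,e'\}^\perp$ with $\mathbb R^N$, and write

$$\Phi(h)=\lambda_h(e+a_h+b_he'),\qquad p_h=\mu_h(e'-v_h+c_he),$$

where $a_h,v_h\in\mathbb R^N$ and $b_h,c_h\in\mathbb R$. Define $L_h:\mathbb R^N\to\mathbb R^m$ by $L_ha=\lambda_h^{-1}M_h(a+\langle v_h,a\rangle e')$.

After a further countable decomposition, we may assume the following on $E$:

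- the quantities $\lambda_h^{\pm1}$, $\mu_h$, $a_h$, $v_h$, $M_h$ are bounded;
- the rank $r$ of $L_h$ is constant;
- the nonzero singular values of $L_h$ are bounded away from zero.

From now on, constants may depend on this piece.

For $x,h\in E$, the equality in (4.1) gives

$$\langle p_h,\Phi(x)\rangle=\lambda_x\mu_hD(x,h),\qquad D(x,h)=b_x-b_h-\langle v_h,a_x-a_h\rangle\ge0.$$

Put $z_h=a_h+v_h$, which is Minty's coordinate, and let

$$\delta=\delta(x,h)=\langle z_x-z_h,a_x-a_h\rangle=\|a_x-a_h\|^2+D(x,h)+D(h,x).$$

Then $\delta$ is bounded, and

$$\|a_x-a_h\|\le\delta^{1/2},\qquad \|x-h\|\le C\delta^{1/\beta}.\tag{4.3}$$

If $N=0$, then $\delta=0$ and the piece has at most one point. Assume therefore that $N\ge1$.

The first inequality in (4.3) gives $\delta\le\|z_x-z_h\|^2$. If $\beta=2$, it follows that $E$ is a Lipschitz image of a subset of $\mathbb R^N$ with $N<m$, and hence is null. In the rest of the proof, $\beta<2$.

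Suppose that $\beta>1$. Since $M_h\Phi(h)=0$, we have

$$M_h\Phi(x)=\lambda_x\lambda_hL_h(a_x-a_h)+\lambda_xD(x,h)M_he'.$$

So (4.2) implies

$$\Big\|L_h(a_x-a_h)-\frac{x-h}{\lambda_x\lambda_h}\Big\|\le C\delta.$$

The same inequality holds with $x$ and $h$ interchanged. Together with (4.3) and the boundedness of $\delta$, this gives

$$\|(L_x-L_h)(a_x-a_h)\|\le C\delta,\qquad \|L_h(a_x-a_h)\|\le C\delta^{1/\beta},\tag{4.4}$$

$$\operatorname{dist}(x-h,\operatorname{range}L_h)\le C\delta.\tag{4.5}$$

We distinguish two cases.

(C1) If $r=0$, which is always so when $\beta\le1$, put $\sigma=\min\{\beta,1\}$ and $\tau=2$.

(C2) If $r\ge1$, put $\sigma=\beta$ and $\tau=\beta/(\beta-1)>2$.

By (4.3) and (4.5), in both cases

$$\|x-h\|\le C\delta^{1/\sigma}.\tag{4.6}$$

B. Let $\Omega\subset\mathbb R^m$ be a closed ball about zero of small radius $\varepsilon$. For $h\in E$ and $u\in\Omega$ put

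$$\zeta_h(u)=(u,\ z_h+L_h^{\mathsf T}u)\in\mathbb R^m\times\mathbb R^N.$$

We claim that

$$\delta(x,h)\le C\,[\zeta_x(u')-\zeta_h(u)]\quad\text{for all }x,h\in E\text{ and }u,u'\in\Omega.\tag{4.7}$$

In case (C1) this follows from $\delta\le\|z_x-z_h\|^2$. In case (C2), let $t=[\zeta_x(u')-\zeta_h(u)]$, and let $z$ be the second component of this difference. Then

$$\langle z,a_x-a_h\rangle=\delta+\langle u',(L_x-L_h)(a_x-a_h)\rangle+\langle u'-u,L_h(a_x-a_h)\rangle.$$

By (4.3) and (4.4),

$$\delta\le t^{1/2}\delta^{1/2}+C\varepsilon\delta+Ct^{1-1/\beta}\delta^{1/\beta}.$$

Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Then one of the other two terms on the right is at least $\delta/4$, and (4.7) follows.

By (4.6) and (4.7), the discs $\zeta_h(\Omega)$ are pairwise disjoint. On their union $Z$, the map $\pi(\zeta_h(u))=h$ satisfies the hypothesis of Lemma 4.1.

Fix $\eta\in(0,1)$; the constants below do not depend on it. Let $O$ be an open set of volume less than $\eta$ that contains the exceptional set of Lemma 4.1. For $h\in E$ and $t>0$ define

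$$A_h^1(t)=\{u\in\Omega:\ \zeta_h(u)+B(t)\subset O\},$$

$$A_h^2(t)=\{u\in\Omega:\ \|\pi(P)-h\|\le\eta t^{1/\sigma}\ \text{ for all }P\in Z\cap(\zeta_h(u)+2B(t))\}.$$

Both sets are closed, because $B(t)$ is open. Each $u\in\Omega$ belongs to their union for all sufficiently small $t$. By Fatou's lemma there are $t_h\in\{1,\frac12,\frac14,\dots\}$ and $j\in\{1,2\}$ such that $A_h=A_h^j(t_h)$ has volume at least $\frac13\operatorname{vol}\Omega$. Call $j$ the type of $h$, and define the tube

$$\mathcal T_h=\zeta_h(A_h)+B(t_h).$$

The tubes are open and lie in a fixed bounded set. Those of type 1 lie in $O$.

Apply to $\mathcal T_h$ the volume-preserving map $(u,z)\mapsto(u,z-z_h-L_h^{\mathsf T}u)$. Over each point of the set $\{z-L_h^{\mathsf T}u:(u,z)\in B(t_h)\}$, the image contains a translate of $A_h$. That set contains the product of a ball of radius $t_h^{1/\tau}/C$ in the $r$-dimensional range of $L_h^{\mathsf T}$ and a ball of radius $t_h^{1/2}$ in its orthogonal complement. By Fubini's theorem,

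$$\operatorname{vol}\mathcal T_h\ge C^{-1}t_h^{\,\omega},\qquad \omega=\frac r\tau+\frac{N-r}2.\tag{4.8}$$

C. Treat the two types separately. Go through the values $t=1,\frac12,\frac14,\dots$ in turn. At each step, select a maximal family of tubes with $t_h=t$ that are disjoint from one another and from the tubes already selected. The selected family is countable. For every point $x$ of the given type, $\mathcal T_x$ meets a selected tube $\mathcal T_h$ with $t_h\ge t_x$. Let $E_h$ be the set of points $x$ associated with $h$ in this way.

If $x\in E_h$, then $\zeta_x(u')\in\zeta_h(u)+2B(t_h)$ for some $u'\in\Omega$ and $u\in A_h$. Hence $\delta(x,h)\le Ct_h$ by (4.7). Put $\eta_1=1$ and $\eta_2=\eta$. For type $j$, inequality (4.6) and the definition of $A_h^2$ give

$$\|x-h\|\le C\eta_jt_h^{1/\sigma}.$$

In case (C2), inequality (4.5) also places $x-h$ within $Ct_h$ of an $r$-dimensional subspace that depends only on $h$. Therefore

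$$\operatorname{vol}E_h\le C\eta_jt_h^{\,\omega'},\qquad 
\omega'=\begin{cases}m/\sigma&\text{in case (C1)},\\ r/\beta+m-r&\text{in case (C2)}.\end{cases}\tag{4.9}$$

We now use the hypothesis $N\le m\kappa(\beta)$. In case (C1),

$$2(\omega'-\omega)=2m/\sigma-N\ge0.$$

In case (C2) we have $\kappa(\beta)=\min\{2,4/\beta-1\}$, and so

$$2(\omega'-\omega)=r\Big(\frac4\beta-1\Big)+2(m-r)-N\ge m\kappa(\beta)-N\ge0.\tag{4.10}$$

Since $t_h\le1$, relations (4.8) and (4.9) yield $\operatorname{vol}E_h\le C\eta_j\operatorname{vol}\mathcal T_h$.

Sum this over the selected tubes. For type 1 their total volume is less than $\eta$, and for type 2 it is bounded. Thus $\operatorname{vol}E\le C\eta$. Letting $\eta\to0$ shows that each piece is null, which completes the proof. $\square$

We can now compute the number of parameters in the max formula.

**THEOREM 4.3.** *Let $n\ge2$, and let $\kappa$ be given by (1.2). Then*

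$$\nu_n(\beta)=\lfloor(n-1)\kappa(\beta)\rfloor+3\quad(0<\beta<2),\qquad \nu_n(2)=n+1.$$

*More precisely, the following hold.*

(a) *There is a continuous positively homogeneous $\Phi$ with this number of components that satisfies (2.2) for all $f\in\mathcal F_\beta$ and all $h\in\mathbb R^n$.*

(b) *If a positively homogeneous $\Phi$ has fewer components, then for almost every $h\in S^{n-1}$ there is $f\in\mathcal F_\beta$ for which (2.2) fails at $h$.*

*Proof.* (a) Let $\beta\le4/3$. Put $\sigma=\min\{\beta,1\}$ and $N=\lfloor2m/\sigma\rfloor+1=\lfloor m\kappa(\beta)\rfloor+1$. Take $T$ from Lemma 3.2 with $\alpha=\sigma/2$, and extend it homogeneously. The map $\Phi(x)=(Tx,-\|x\|)$ has $N+2$ components. For $x,h\in S^m$,

$$g_h(x):=\|x\|-\langle Th,Tx\rangle=\tfrac12\|Tx-Th\|^2\ge C^{-1}\|x-h\|^\sigma.\tag{4.11}$$

Lemma 2.6 gives (2.2) on $\mathcal F_\sigma$, which contains $\mathcal F_\beta$.

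If $4/3<\beta<2$, put $q=\lfloor m\kappa(\beta)\rfloor+1-m$. Then $q>2m(2-\beta)/\beta$. Corollary 3.4 provides a map with $n+q+1=\lfloor m\kappa(\beta)\rfloor+3$ components.

If $\beta=2$, take $\Phi(x)=(x,-\|x\|)$. Lemma 2.6 applies because $\|x\|-\langle h,x\rangle=\frac12\|x-h\|^2$ on $S^m$.

(b) Let $Q\subset\mathbb R^m$ be a cube, let $\bar y\in Q$, and put $h=(\bar y,1)$. Suppose that (2.2) holds at $h$ for all $f\in\mathcal F_\beta$.

The linear map $(y,t)\mapsto y-t\bar y$ vanishes on $\mathbb Rh$. Hence the function (2.3) satisfies $f_h(y,1)\le-C^{-1}\|y-\bar y\|^\beta$ for $y\in Q$. The linear functions $\pm(x_i-\bar y_ix_n)$ also belong to $\mathcal F_\beta$. It follows that $\bar y$ lies in the set $E$ of Theorem 4.2 for the map $y\mapsto\Phi(y,1)$, and this set is null.

Countably many cubes cover the directions with $h_n>0$. The directions with $h_n<0$ are treated in the same way. $\square$

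*Example 4.4.* In $\mathbb R^3$, the max formula needs $7$ parameters for $1\le\beta\le4/3$, $6$ for $4/3<\beta\le8/5$, $5$ for $8/5<\beta<2$, and $4$ for $\beta=2$. In $\mathbb R^n$, a family with $n+2$ parameters exists exactly when $\beta>4(n-1)/(2n-1)$.

*Remark 4.5.* For $\beta=1$, the proof of (b) uses only superlinear functions. So $2n+1$ is also the exact number for superlinear functions and for differences of sublinear functions. It is the exact number for positively homogeneous functions of class $C^1$ away from zero as well, since this class lies between $\mathcal F_{4/3}$ and $\mathcal F_1$.

We next give the attained forms, for Lipschitz functions, of the representations in [8, Theorems 4.5–4.7]. Recall that the radial epiderivative $D_rF(\bar x,F(\bar x))$ is the function whose epigraph is the closed cone generated by $\operatorname{epi}F-(\bar x,F(\bar x))$.

**THEOREM 4.6.** *Let $n\ge2$. There is a continuous positively homogeneous $T:\mathbb R^n\to\mathbb R^{2n}$ such that $\Phi(x)=(Tx,-\|x\|)$ has the following property. Let $F:\mathbb R^n\to\mathbb R$ and $\bar x\in\mathbb R^n$ satisfy one of these conditions:*

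(i) *$F$ is Lipschitz on $\mathbb R^n$;*

(ii) *$F$ is Lipschitz near $\bar x$ and directionally differentiable at $\bar x$, and $F(x)-F(\bar x)\ge F'(\bar x)(x-\bar x)$ for all $x$.*

*Then, for every $h\in\mathbb R^n$,*

$$D_rF(\bar x,F(\bar x))(h)=\max\{\langle y^*,Th\rangle-c\|h\| : (y^*,c)\in\partial^\Phi F(\bar x),\ c\ge0\}.\tag{4.12}$$

*Under* (ii), *this value equals $F'(\bar x)(h)$. No positively homogeneous $\Phi$ with at most $2n$ components gives a max formula for the radial epiderivatives of all functions in either class.*

*Proof.* Take $T$ from the proof of Theorem 4.3 with $\beta=1$. Its values lie in $\mathbb R^{2m+2}=\mathbb R^{2n}$. Put

$$f(h)=\inf_{t>0}\frac{F(\bar x+th)-F(\bar x)}t .$$

This function is positively homogeneous. Under (i) it is finite and Lipschitz. Under (ii) it equals $F'(\bar x)$, which is again Lipschitz.

The cone generated by $\operatorname{epi}F-(\bar x,F(\bar x))$ lies between the strict epigraph and the epigraph of $f$. Hence $f=D_rF(\bar x,F(\bar x))$. By homogeneity, $\partial^\Phi F(\bar x)=\partial^\Phi f(0)$. Theorem 4.3(a) now gives (4.12). Indeed, for $h\in S^m$ the minorant of Lemma 2.6 has $y^*=KTh$ and $c=K-f(h)$, which is nonnegative for large $K$.

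Every $F\in\mathcal F_1$ satisfies both (i) and (ii) at $\bar x=0$ and is its own radial epiderivative there. The last assertion therefore follows from Theorem 4.3(b). $\square$

Our last result removes homogeneity. It may be compared with Kolmogorov's superposition theorem [9], where the inner functions are also fixed in advance. Here the outer function has several variables but is required to be convex. We write $C^\beta(Q)$ for the $\beta$-Hölder functions if $\beta\le1$, and for the functions with a $(\beta-1)$-Hölder gradient if $\beta>1$.

**THEOREM 4.7.** *Let $m\ge1$, $Q=[0,1]^m$, and $0<\beta<2$. Consider the maps $\Phi:Q\to\mathbb R^M$ such that every $F\in C^\beta(Q)$ has the form $F=\Psi\circ\Phi$ with a convex $\Psi:\mathbb R^M\to\mathbb R$. The least possible $M$ is $\lfloor m\kappa(\beta)\rfloor+2$, and it is achieved by a continuous $\Phi$. In particular, it is $2m+2$ for Lipschitz functions.*

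*Proof.* A finite convex function on $\mathbb R^M$ has a subgradient at every point. So the map $(1,\Phi)$ supports every $F\in C^\beta(Q)$ everywhere, and Theorem 4.2 gives $M+1>m\kappa(\beta)+2$.

Conversely, let $\beta\le4/3$. Take $\Phi=T\circ\iota$, with $T$ as in (4.11) and $\iota$ the inverse stereographic projection, which is bi-Lipschitz on $Q$. For $h\in Q$ consider the function
$$F(h)-K\big(1-\langle\Phi(h),\Phi(x)\rangle\big).$$
If $\beta>4/3$, take $\Phi(x)=(x,w(x),\varphi(x))$ from Theorem 3.3, with $q$ as in the proof of Theorem 4.3, and consider
$$F(h)+\langle\nabla F(h),x-h\rangle-KG(x,h).$$

In both cases $\Phi$ has $\lfloor m\kappa(\beta)\rfloor+2$ components. For large $K$, independent of $h$, the displayed function is a minorant of $F$ that touches it at $h$. It has the form $\ell_h(\Phi(x))$, where the $\ell_h$ are affine functions with uniformly bounded coefficients. Then $\Psi=\sup_{h\in Q}\ell_h$ is finite and convex, and $F=\Psi\circ\Phi$. $\square$

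**5. Conclusions.** We have determined, for $n\ge2$ and each Hölder class of positively homogeneous functions up to $C^{1,1}$, the least number of linear parameters that makes the nonconvex max formula hold with an attained maximum. For Lipschitz functions the answer is $2n+1$. The formula then has the same shape as the one for weak subgradients, with the linear functional acting on $Th$ in place of $h$.

The threshold $\beta=4/3$ is explained by (4.10). A direction that the family reproduces to first order costs $4/\beta-1$ parameters, while any other direction costs $2$. The two constructions of section 3 realize these two costs.

The supporting functions we construct for $\beta<2$ are rough, and Example 2.5 shows that this is unavoidable for the Lipschitz class. We have not addressed their computational use, or how the count changes when a given Hölder regularity is imposed on $\Phi$.
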